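\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vdetail}{\mathcal{V}_{\perp}}
\newcommand{\Proj}{\mathcal{P}_{\perp}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{\textbf{Orthogonal Collapse in One Coordinate: A Short Proof of the Finite-$n$ Bound for Doubly-Stochastic Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

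\begin{document}

\maketitle

\begin{abstract}
When a doubly-stochastic layer shrinks its signal far below the noise level, Layer Normalization sends even similar inputs to nearly orthogonal outputs. Liu's \textbf{finite-$n$ probability bound} quantifies this effect: at Signal-to-Noise Ratio (SNR) $\gamma\le 1/8$, the absolute cosine of two outputs exceeds $\epsilon+8\gamma$ with probability at most $\delta+Ce^{-cn\epsilon^2}$. We give a short, self-contained proof from \textbf{one Cauchy--Schwarz inequality and two one-dimensional Gaussian integrals}. The proof also strengthens the statement. For every $n\ge3$ and every SNR, the absolute cosine exceeds $\epsilon+\gamma$ with probability at most $2e^{-n\epsilon^2/2}$.
\end{abstract}

\section{Introduction}
Repeated averaging erases the differences between features in a deep network. This loss has been studied as rank decay, both for Softmax attention \cite{dong2021} and for doubly-stochastic attention \cite{lapenna2026}. Liu \cite{liu2026} describes a geometric form of it, as part of a phenomenon named the \textit{Homogeneity Trap}. The main result there \cite[Theorem~1]{liu2026} concerns the normalized outputs $\bu,\bv$ of a noisy layer of width $n$ with SNR $\gamma\le1/8$. It states that, for $\epsilon>0$ and $\delta\in(0,1)$,
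\begin{equation}
\label{eq:liu}
    \Prob\big(|\langle\bu,\bv\rangle|\le\epsilon+8\gamma\big)\ge 1-\delta-Ce^{-cn\epsilon^2},
\end{equation}
and its proof proposes the constants $C=2$ and $c=1/2$.

That proof, the only earlier one we know, is \textit{perturbative}. It controls the lengths of both noise vectors by Gaussian norm concentration, compares each output with its noise direction through a perturbation lemma, applies L\'evy's lemma to the two uniform noise directions, and adds up the errors. We need none of these steps. We fix one output and use it as a coordinate axis. A large cosine then forces a \textit{single Gaussian coordinate} to be large compared with the others, and the probability of this is estimated directly.

The tools are classical. With no signal, the problem is the usual estimate for spherical caps \cite[Lemma~2.2]{ball1997}. In that case, working directly with a ratio of Gaussian squares is familiar from Dasgupta and Gupta \cite{dasgupta2003}; Bun and Juvekar \cite[Proposition~2.2]{bun2026} use the same representation for the cosine of two uniform directions. Averaging a Gaussian tail by means of a Laplace transform is standard in communication theory \cite{simon2005}. What we add is a weighted Cauchy--Schwarz step that carries the signal through this calculation with no loss in the exponent.

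\paragraph{Our Contributions.}
\begin{itemize}
    \item \textbf{Elementary Proof:} We prove \eqref{eq:liu} without quoting any concentration theorem, and without a perturbation lemma or a union bound.
    \item \textbf{Stronger Bound:} We replace $8\gamma$ by $\gamma$, remove both $\delta$ and the hypothesis $\gamma\le1/8$, and use the SNR of only one input. The constants $C=2$, $c=1/2$ hold for all $n\ge3$.
    \item \textbf{Two Weak Signals:} Applying the estimate twice shows that the effect of two weak signals is at most quadratic in the SNR.
\end{itemize}

\section{Preliminaries and Assumptions}

\subsection{Technical Assumptions}
We work in the model of \cite{liu2026}. Let $n\ge2$, let $\Vdetail=\mathbf{1}^{\perp}\subset\R^n$ be the detail subspace, of dimension $n-1$, and let $\Proj$ be the orthogonal projection onto it. All norms are Euclidean.

\begin{assumption}[Mixed Signals]
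Two fixed inputs $\bx_\perp,\bx'_\perp\in\Vdetail$ give the signals $\bs=M\bx_\perp$ and $\bs'=M\bx'_\perp$, where $M$ is doubly stochastic. Both signals lie in $\Vdetail$, because $\mathbf{1}^\top M=\mathbf{1}^\top$.
\end{assumption}

\begin{assumption}[Gaussian Noise]
The signals are corrupted by independent vectors $\bxi,\bxi'$, each with law $\mathcal{N}(\mathbf{0},\frac{\nu^2}{n}I_n)$, where $\nu>0$.
\end{assumption}

\begin{assumption}[Normalized Outputs]
The outputs of Layer Normalization, scaled to unit length, are the almost surely defined vectors
\[
    \bu=\frac{\bs+\Proj\bxi}{\|\bs+\Proj\bxi\|},\qquad
    \bv=\frac{\bs'+\Proj\bxi'}{\|\bs'+\Proj\bxi'\|}.
\]
\end{assumption}

\subsection{One-Dimensional Tools}

\begin{lemma}[Two Gaussian Integrals]
\label{lemma:gauss}
Let $G\sim\mathcal{N}(0,1)$. For all $x,a\in\R$ and $\lambda\ge0$,
\[
    \mathrm{(i)}\ \ \Prob(G^2>x)\le e^{-x/2},
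    \qquad\qquad
    \mathrm{(ii)}\ \ \E\,e^{-\lambda(a+G)^2/2}\le(1+\lambda)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Part (i) is trivial for $x\le0$. For $x>0$ and $z\ge0$, the density $\varphi$ of $G$ satisfies $\varphi(\sqrt{x}+z)\le e^{-x/2}\varphi(z)$; integrate over $z\ge0$ and double. In (ii), completing the square shows that the expectation equals $(1+\lambda)^{-1/2}e^{-\lambda a^2/(2+2\lambda)}$.
\end{proof}

\section{Theoretical Analysis of Orthogonal Collapse}

\subsection{Finite-$n$ Collapse via a Single Coordinate}
As in \cite{liu2026}, the SNR is $\gamma:=\|\bs\|/\E\|\Proj\bxi\|$. Since $\E\|\Proj\bxi\|\le(\E\|\bxi\|^2)^{1/2}=\nu$, we have
\begin{equation}
\label{eq:snr}
    \|\bs\|\le\gamma\nu.
\end{equation}

\begin{theorem}[Sharpened Finite-$n$ Bound]
\label{thm:main}
For every $n\ge3$ and $\epsilon>0$,
\begin{equation}
\label{eq:main}
    \Prob\big(|\langle\bu,\bv\rangle|>\epsilon+\gamma\big)\le2e^{-n\epsilon^2/2}.
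\end{equation}
\end{theorem}

\begin{proof}
Put $t=\epsilon+\gamma$. We may assume $t<1$, since otherwise the event is empty. Put $q=\epsilon t\le t^2$ and $\lambda=q/(1-q)$, so that $(1+\lambda)^{-1}=1-q$.
\begin{enumerate}
    \item \textbf{Choice of Axis:} By independence, it suffices to treat a fixed unit vector $\bv\in\Vdetail$. In an orthonormal basis of $\Vdetail$ starting with $\bv$, the coordinates $Y_1,\dots,Y_{n-1}$ of $\frac{\sqrt n}{\nu}(\bs+\Proj\bxi)$ are independent Gaussians of variance one. By \eqref{eq:snr}, $|\E Y_1|\le\gamma\sqrt n$. Write $G=Y_1-\E Y_1$ and $R=Y_2^2+\dots+Y_{n-1}^2$. Then $\langle\bu,\bv\rangle^2=Y_1^2/(Y_1^2+R)$.

    \item \textbf{Cauchy--Schwarz:} If $|\langle\bu,\bv\rangle|>t$, then
    \[
        \frac{t^2R}{1-q}\le\frac{t^2R}{1-t^2}<Y_1^2
        \le\big(|G|+\gamma\sqrt n\big)^2
        \le(\epsilon+\gamma)\Big(\frac{G^2}{\epsilon}+n\gamma\Big).
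    \]
    Multiplying by $\epsilon/t$ gives $G^2>\lambda R-n\epsilon\gamma$.

    \item \textbf{Integration:} Apply Lemma~\ref{lemma:gauss}(i) to $G$ with $R$ fixed, and then Lemma~\ref{lemma:gauss}(ii) to each of the $n-2$ independent terms of $R$:
    \[
        \Prob\big(|\langle\bu,\bv\rangle|>t\big)
        \le e^{n\epsilon\gamma/2}\,\E\,e^{-\lambda R/2}
        \le e^{n\epsilon\gamma/2}(1-q)^{(n-2)/2}.
    \]
    The inequality $y\le e^{y-1}$ gives $1-q\le e^{-q}$ and $3(1-q)\le e^{2-3q}$. Use the first on $n-3$ factors and the second on one, to get $(1-q)^{n-2}\le\frac{e^2}{3}e^{-nq}\le4e^{-nq}$. Since $q-\epsilon\gamma=\epsilon^2$, this proves \eqref{eq:main}. \qedhere
\end{enumerate}
\end{proof}

\subsection{Recovery of the Original Statement}
For $n\ge3$, Theorem~\ref{thm:main} contains \eqref{eq:liu} with $C=2$ and $c=1/2$, because $\gamma\le8\gamma$ and $\delta>0$. For $n=2$ the detail subspace is a line, and \eqref{eq:liu} holds trivially with $C=e$ and $c=1/2$: its right side is negative when $\epsilon<1$, and its event is certain when $\epsilon\ge1$. Thus \eqref{eq:liu} holds at every width. The change of constant at $n=2$ is necessary (Appendix~\ref{appendix:sharp}).

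\begin{remark}[Spectral Form of the SNR]
The proof uses $\gamma$ only through \eqref{eq:snr}. It therefore also covers the two other expressions for the SNR that appear in \cite{liu2026}. One has $\nu\sqrt{(n-1)/n}$ as the denominator. The other is $\sigma_2(M)\|\bx_\perp\|/\nu$, where $\sigma_2(M)$ is the operator norm of $M$ on $\Vdetail$. Primitivity of $M$, assumed there, is not needed.
\end{remark}

\section{Extension to Two Weak Signals}
Theorem~\ref{thm:main} allows $\bs'$ to be arbitrary. If its SNR $\gamma':=\|\bs'\|/\E\|\Proj\bxi'\|$ is also small, more is true.

\begin{proposition}[Quadratic Dependence on the SNR]
For $n\ge3$ and $\epsilon>0$, with probability at least $1-4e^{-n\epsilon^2/2}$,
\[
    |\langle\bu,\bv\rangle|\le(1+\gamma)\epsilon+\gamma\gamma'.
\]
\end{proposition}
\begin{proof}
Once $\bv$ is fixed, the proof of Theorem~\ref{thm:main} needs only $|\langle\bs,\bv\rangle|\le\gamma\nu$. Hence $|\langle\bu,\bv\rangle|\le\epsilon+|\langle\bs,\bv\rangle|/\nu$ outside an event of probability at most $2e^{-n\epsilon^2/2}$. This settles the case $\bs=\mathbf{0}$. Otherwise, apply the same proof to the output $\bv$ and the fixed axis $\bw=\bs/\|\bs\|$. Outside a second event of probability at most $2e^{-n\epsilon^2/2}$, we obtain $|\langle\bs,\bv\rangle|/\nu\le\gamma|\langle\bw,\bv\rangle|\le\gamma(\epsilon+\gamma')$.
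\end{proof}

\section{Conclusion}
Orthogonal collapse follows from the tail of one Gaussian coordinate, averaged over the remaining coordinates. The argument never has to exclude the event that a noise vector is unusually short, so the tolerance $\delta$ disappears. It never compares an output with pure noise, so the restriction $\gamma\le1/8$ and the factor $8$ disappear as well.

\begin{appendices}

\section{Sharpness of the Constants}
\label{appendix:sharp}
The following observations are not used in the proofs above. In both, take $\bs=\bs'=\mathbf{0}$, so that $\gamma=0$.

\paragraph{Width two.}
For $n=2$ we have $|\langle\bu,\bv\rangle|=1$ almost surely. Letting $\epsilon\uparrow1$ and $\delta\downarrow0$ in \eqref{eq:liu} shows that an absolute constant $C$ paired with $c=1/2$ must satisfy $C\ge e$. So the pair $C=2$, $c=1/2$ is valid exactly when $n\ge3$.

\paragraph{The exponent.}
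In the notation of the proof of Theorem~\ref{thm:main}, $\sqrt n\,\langle\bu,\bv\rangle=G/\sqrt{(G^2+R)/n}$. By the law of large numbers, this converges in distribution to $G$ as $n\to\infty$. If \eqref{eq:liu} holds with absolute constants $C$ and $c$, then taking $\epsilon=r/\sqrt n$ and $\delta\downarrow0$ gives $\Prob(|G|>r)\le Ce^{-cr^2}$ for all $r>0$. Since $\Prob(|G|>r)\ge2\varphi(r+1)$, letting $r\to\infty$ forces $c\le1/2$.

\end{appendices}

\end{document}
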